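\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\begin{document}

\title{A short proof of Phung's cost estimate\\for semilinear heat equations on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract: Phung proved that a semilinear heat equation on an interval, with a $C^{1}$ nonlinearity of growth $o(|s|\sqrt{\ln |s|})$ and with initial state and target in $H_{0}^{1}$, can be driven to within $\varepsilon$ of the target in $L^{2}$ at cost at most $\exp(e^{C/\varepsilon})$. We give a short self-contained proof based on one explicit weight. It requires only continuity of the nonlinearity, with the same growth, and it yields the smaller bound $\exp(C/\varepsilon^{4})$.

\section{Introduction and main result}

\noindent Our argument has three ingredients. An integration by parts gives a weighted inequality for the heat operator, with a weight whose logarithm is polynomial in time and vanishes at the final time. The Riesz representation theorem turns this inequality into a linear map that sends a source term to a control. Schauder's theorem, applied to the source term, then takes care of the nonlinearity. No result of control theory is used.

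\bigskip

\noindent Let $\Omega=(0,1)$, let $\omega\subset\Omega$ be open and non-empty, and let $T>0$. We consider
\begin{equation}
\left\{
\begin{array}{ll}
\partial_{t}u-\partial_{xx}u+f(u)=h\cdot1_{\omega} & \text{in }\Omega\times(0,T),\\
u=0 & \text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_{o} & \text{in }\Omega.
\end{array}
\right. \tag{1.1}\label{1.1}
\end{equation}
Approximate controllability of such systems was proved in \cite{FPZ} for globally Lipschitz $f$. For a class of slightly superlinear $f$, it was derived in \cite{FCZ2} from exact controllability to trajectories, which rests on the global Carleman estimate of \cite{FI}. The size of the control is studied in \cite{FCZ1,P1} for linear equations and in \cite{YZH} for globally Lipschitz nonlinearities.

\bigskip

\noindent Phung \cite{P2} obtained the bound $\exp(e^{C/\varepsilon})$ for $f\in C^{1}(\mathbb{R})$ satisfying (\ref{1.2}) below and data in $H_{0}^{1}(\Omega)$. His proof treats the nonlinearity as a potential and imports two quantitative results on heat equations with a potential: the cost of null controls from \cite{FCZ1}, and spectral estimates for the controllability Gramian from \cite{P1}. It then adjusts the control time to the potential and applies the Leray--Schauder theorem. We prove the following statement, which contains his theorem.

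\bigskip

\noindent Theorem .- \textit{Let $f:\mathbb{R}\rightarrow\mathbb{R}$ be continuous, with}
\begin{equation}
\lim_{|s|\rightarrow\infty}\frac{f(s)}{|s|\sqrt{\ln(1+|s|)}}=0, \tag{1.2}\label{1.2}
\end{equation}
\textit{and let $u_{o},u_{d}\in H_{0}^{1}(\Omega)$. There is a constant $C>0$ such that, for every $\varepsilon\in(0,1]$, system (\ref{1.1}) has a solution $u\in C(\overline{\Omega}\times[0,T])$, with a control $h\in L^{2}(\omega\times(0,T))$, for which}
\[
\|u(\cdot,T)-u_{d}\|_{L^{2}(\Omega)}\leq\varepsilon
\qquad\text{\textit{and}}\qquad
\|h\|_{L^{2}(\omega\times(0,T))}\leq\exp(C/\varepsilon^{4}).
\]

\bigskip

\noindent Remark .- Since $C\leq e^{C/\varepsilon}$ and $\varepsilon^{-4}\leq e^{4/\varepsilon}$, the cost is at most $\exp(e^{(C+4)/\varepsilon})$, which is the estimate of \cite{P2}. As there, $f(0)$ is arbitrary.

\bigskip

\noindent Several of our tools are borrowed. The computation in Step 1 is Carleman's classical method. Parabolic weights that are affine in space appear in \cite{CK}, and weights that give the trace at $t=0$ a favourable sign appear in \cite{BEG}. The variational construction in Step 2 is that of Fursikov and Imanuvilov \cite{FI}. Step 3 follows the source term method of Ervedoza, Lemoine and M\"{u}nch \cite{ELM}, in which a large Carleman parameter absorbs the nonlinearity. That paper and the recent work of Le Balc'h \cite{LB} are the closest to ours in method. They concern exact controllability and use weights that are singular at $t=T$.

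What we add is the bounded weight (\ref{2.1}). Its inequality has a short proof, with no cut-off function and no gradient term to absorb. It also admits source terms that do not decay as $t\rightarrow T$, so we can correct an arbitrary path from $u_{o}$ to $u_{d}$ directly. We therefore need no potential, no null control, no choice of control time and no existence theory for the nonlinear equation.

\section{Proof of Theorem}

\noindent Write $Q=\Omega\times(0,T)$, and let $\|\cdot\|$ and $\|\cdot\|_{\infty}$ be the norms of $L^{2}(Q)$ and $L^{\infty}(Q)$. Put $P=\partial_{t}-\partial_{xx}$, $P^{\ast}=-\partial_{t}-\partial_{xx}$ and
\[
X=H^{1}(0,T;L^{2}(\Omega))\cap L^{2}(0,T;H^{2}\cap H_{0}^{1}(\Omega)),\qquad X_{T}=\{p\in X:p(\cdot,T)=0\}.
\]
We use two textbook facts.

\begin{itemize}
\item[(a)] The map $z\mapsto(Pz,z(\cdot,0))$ is an isomorphism from $X$ onto $L^{2}(Q)\times H_{0}^{1}(\Omega)$. By time reversal, $P^{\ast}$ is an isomorphism from $X_{T}$ onto $L^{2}(Q)$.

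\item[(b)] As $\Omega$ is a bounded interval, $X$ is compactly embedded in $C(\overline{Q})$.
\end{itemize}

\noindent The letter $c$ stands for various positive constants depending only on $T$ and $\omega$.

\bigskip

Step 1 .- A weighted inequality. Fix $a<b$ with $[a,b]\subset\omega$, and $\psi\in C^{\infty}([0,1])$ with
\[
\psi\geq1,\qquad|\psi^{\prime}|\leq1,\qquad\psi^{\prime}=1\text{ on }[0,a],\qquad\psi^{\prime}=-1\text{ on }[b,1].
\]
For $k\geq1$ define
\begin{equation}
\Phi(x,t)=k\tau^{2}\psi(x)+\frac{2T}{5}k^{2}(\tau^{2}-\tau^{5}),\qquad\tau=1-\frac{t}{T}. \tag{2.1}\label{2.1}
\end{equation}
Then
\begin{equation}
k\tau^{2}\leq\Phi\leq ck^{2}\tau^{2},\qquad
\Phi_{x}=k\tau^{2}\psi^{\prime},\qquad
\Phi_{t}=2k^{2}\tau^{4}-\Big(\frac{4k^{2}}{5}+\frac{2k\psi}{T}\Big)\tau. \tag{2.2}\label{2.2}
\end{equation}
We claim that there is $k_{o}\geq1$, depending only on $T$ and $\omega$, such that for all $k\geq k_{o}$ and $p\in X_{T}$,
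\begin{equation}
k^{2}\|e^{\Phi}p\|^{2}\leq c\left(\|e^{\Phi}P^{\ast}p\|^{2}+k^{2}\|e^{2\Phi}p\,1_{\omega}\|^{2}\right). \tag{2.3}\label{2.3}
\end{equation}

By density we may assume that $p$ is a finite sum $\sum p_{n}(t)\sin(n\pi x)$ with $p_{n}$ smooth and $p_{n}(T)=0$. Then $w=e^{\Phi}p$ is smooth and vanishes for $x\in\{0,1\}$ and for $t=T$. We have $-e^{\Phi}P^{\ast}p=A+(w_{xx}+Vw)$, where
\[
A=w_{t}-2\Phi_{x}w_{x}+\Phi_{xx}w,\qquad V=\Phi_{x}^{2}-\Phi_{t}-2\Phi_{xx}.
\]
Integration by parts gives
\begin{align*}
2\int_{Q}Aw_{xx} & =\int_{\Omega}w_{x}^{2}(x,0)\,dx-2\int_{0}^{T}\big[\Phi_{x}w_{x}^{2}\big]_{x=0}^{x=1}\,dt+\int_{Q}\Phi_{xxxx}w^{2},\\
2\int_{Q}AVw & =-\int_{\Omega}(Vw^{2})(x,0)\,dx+\int_{Q}\left(-V_{t}+2\Phi_{x}V_{x}+4\Phi_{xx}V\right)w^{2}.
\end{align*}
In the first line, the last two terms of $A$ also produce $2\int_{Q}\Phi_{xx}w_{x}^{2}$ and $-2\int_{Q}\Phi_{xx}w_{x}^{2}$, which cancel.

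The three boundary terms, taken with their signs, are non-negative. Indeed, by (\ref{2.2}), $\Phi_{x}(1,t)\leq0\leq\Phi_{x}(0,t)$ and
\[
-V(x,0)=\Big(\frac{6}{5}-(\psi^{\prime})^{2}\Big)k^{2}-\frac{2k\psi}{T}+2k\psi^{\prime\prime}\geq\frac{k^{2}}{5}-ck,
\]
and we choose $k_{o}$ so that the last quantity is non-negative for $k\geq k_{o}$. Since $(\alpha+\beta)^{2}\geq2\alpha\beta$, it follows that
\begin{equation}
\|e^{\Phi}P^{\ast}p\|^{2}\geq\int_{Q}Dw^{2},\qquad D=\Phi_{xxxx}-V_{t}+2\Phi_{x}V_{x}+4\Phi_{xx}V. \tag{2.4}\label{2.4}
\end{equation}

For $x\notin[a,b]$, the function $\Phi$ is locally affine in $x$, so $V=\Phi_{x}^{2}-\Phi_{t}$ and $V_{x}=-\Phi_{xt}$. Moreover $\Phi_{x}^{2}=k^{2}\tau^{4}$ there, and (\ref{2.2}) gives
\[
D=\partial_{t}\left(\Phi_{t}-2\Phi_{x}^{2}\right)=\frac{1}{T}\Big(\frac{4k^{2}}{5}+\frac{2k\psi}{T}\Big)\geq\frac{4k^{2}}{5T}.
\]
For $x\in[a,b]$ a crude bound is enough. The functions $\Phi_{xxxx}$, $V$, $V_{t}$, $V_{x}$ are bounded by $ck^{2}$, and $|\Phi_{x}|+|\Phi_{xx}|\leq ck\tau^{2}\leq c\Phi$. Hence $|D|\leq ck^{2}(1+\Phi)\leq ck^{2}e^{2\Phi}$. Altogether,
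\[
D\geq\frac{4k^{2}}{5T}-ck^{2}e^{2\Phi}1_{\omega}\quad\text{in }Q,
\]
and (\ref{2.3}) follows from (\ref{2.4}).

\bigskip

Step 2 .- Control of the heat equation with a source term. Let $k\geq k_{o}$. Since $\Phi$ is bounded, (a) shows that
\[
\langle p,q\rangle=\int_{Q}e^{2\Phi}\,P^{\ast}p\,P^{\ast}q+k^{2}\int_{Q}e^{4\Phi}\,pq\,1_{\omega}
\]
is a scalar product on $X_{T}$ whose norm is equivalent to that of $X$. Given $F\in L^{2}(Q)$, the Riesz theorem provides a unique $p\in X_{T}$ with $\langle p,q\rangle=\int_{Q}Fq$ for all $q\in X_{T}$. Define $h_{F}\in L^{2}(Q)$ and $z_{F}\in X$ by
\[
h_{F}=-k^{2}e^{4\Phi}p\,1_{\omega},\qquad Pz_{F}=F+h_{F},\qquad z_{F}(\cdot,0)=0.
\]
Both depend linearly and continuously on $F$. For every $q\in X_{T}$,
\[
\int_{Q}z_{F}\,P^{\ast}q=\int_{Q}(F+h_{F})q=\int_{Q}e^{2\Phi}\,P^{\ast}p\,P^{\ast}q,
\]
so $z_{F}=e^{2\Phi}P^{\ast}p$ by (a). Using (\ref{2.3}), we get
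\[
\|e^{-\Phi}z_{F}\|^{2}+\frac{1}{k^{2}}\|e^{-2\Phi}h_{F}\|^{2}=\langle p,p\rangle=\int_{Q}Fp\leq\frac{c}{k}\|e^{-\Phi}F\|\,\langle p,p\rangle^{1/2},
\]
and therefore
\begin{equation}
k\|e^{-\Phi}z_{F}\|+\|e^{-2\Phi}h_{F}\|\leq c\|e^{-\Phi}F\|. \tag{2.5}\label{2.5}
\end{equation}

This estimate makes the final state small. Let $I=(T-T/k,T)$. For $t\in I$, Duhamel's formula gives
\[
\|z_{F}(\cdot,T)\|_{L^{2}(\Omega)}\leq\|z_{F}(\cdot,t)\|_{L^{2}(\Omega)}+\int_{I}\|(F+h_{F})(\cdot,t^{\prime})\|_{L^{2}(\Omega)}\,dt^{\prime}.
\]
We average over $t\in I$ and apply the Cauchy--Schwarz inequality. On $\Omega\times I$ we have $\tau\leq1/k$, hence $\Phi\leq c$ by (\ref{2.2}). So (\ref{2.5}) yields
\[
\|z_{F}(\cdot,T)\|_{L^{2}(\Omega)}\leq\sqrt{\frac{k}{T}}\,\|z_{F}\|_{L^{2}(\Omega\times I)}+\sqrt{\frac{T}{k}}\,\|F+h_{F}\|_{L^{2}(\Omega\times I)}\leq\frac{c}{\sqrt{k}}\|e^{-\Phi}F\|.
\]
Finally, $\Phi\leq ck^{2}$ in $Q$, and $\|z_{F}\|_{\infty}\leq c\|F+h_{F}\|$ by (a) and (b). Thus there is $M\geq1$, depending only on $T$ and $\omega$, such that for all $k\geq k_{o}$ and $F\in L^{2}(Q)$,
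\begin{align}
k\|e^{-\Phi}z_{F}\|+\sqrt{k}\,\|z_{F}(\cdot,T)\|_{L^{2}(\Omega)} & \leq M\|e^{-\Phi}F\|,\tag{2.6}\label{2.6}\\
\|z_{F}\|_{\infty}+\|h_{F}\| & \leq e^{Mk^{2}}\|e^{-\Phi}F\|.\tag{2.7}\label{2.7}
\end{align}

\bigskip

Step 3 .- A fixed point for the source term. Fix $y\in X$ with $y(\cdot,0)=u_{o}$ and $y(\cdot,T)=u_{d}$. By (a) we may take
\[
y(\cdot,t)=\Big(1-\frac{t}{T}\Big)S(t)u_{o}+\frac{t}{T}\,S(T-t)u_{d},
\]
where $S$ is the Dirichlet heat semigroup. By (b), $y$ is bounded. Put $\delta=(2M)^{-3/2}$. By (\ref{1.2}) and the continuity of $f$, there is $C_{\delta}>0$ such that
\begin{equation}
|f(r+s)|\leq C_{\delta}+\delta|s|\sqrt{\ln(1+|s|)}\qquad\text{for all }s\in\mathbb{R}\text{ and }|r|\leq\|y\|_{\infty}. \tag{2.8}\label{2.8}
\end{equation}
Set
\[
R=1+2\big(\|Py\|+C_{\delta}\sqrt{T}\big),\qquad K=\max(k_{o},M^{2}R^{2}),\qquad k=K/\varepsilon^{2}.
\]
The constants $R$ and $K$ do not depend on $\varepsilon$. Consider
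\[
\mathcal{B}=\{F\in L^{2}(Q):\|e^{-\Phi}F\|\leq R\},\qquad\Lambda(F)=-Py-f(y+z_{F}).
\]
The set $\mathcal{B}$ is non-empty, closed, convex and bounded in $L^{2}(Q)$.

Let $F\in\mathcal{B}$. Since $R\leq k\leq Mk^{2}$, estimate (\ref{2.7}) gives
\begin{equation}
1+\|z_{F}\|_{\infty}+\|h_{F}\|\leq(1+R)e^{Mk^{2}}\leq e^{2Mk^{2}}. \tag{2.9}\label{2.9}
\end{equation}
So $\sqrt{\ln(1+|z_{F}|)}\leq\sqrt{2M}\,k$, and this factor $k$ is exactly the one gained in (\ref{2.6}). From (\ref{2.8}), $\Phi\geq0$ and (\ref{2.6}) we obtain
\[
\|e^{-\Phi}\Lambda(F)\|\leq\|Py\|+C_{\delta}\sqrt{T}+\delta\sqrt{2M}\,k\|e^{-\Phi}z_{F}\|\leq\frac{R}{2}+\delta\sqrt{2M}\,MR=R.
\]
Hence $\Lambda$ maps $\mathcal{B}$ into itself.

By (b), the linear map $F\mapsto z_{F}$ is compact from $L^{2}(Q)$ to $C(\overline{Q})$. The map $z\mapsto f(y+z)$ is continuous from $C(\overline{Q})$ to $L^{2}(Q)$. So $\Lambda$ is continuous and $\Lambda(\mathcal{B})$ is relatively compact, and Schauder's theorem gives $F\in\mathcal{B}$ with $\Lambda(F)=F$.

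Put $u=y+z_{F}\in X\subset C(\overline{Q})$ and $h=h_{F}$. Then $h=h\cdot1_{\omega}$, $u(\cdot,0)=u_{o}$ and
\[
Pu=Py+F+h=-f(u)+h\cdot1_{\omega},
\]
so $u$ solves (\ref{1.1}). By (\ref{2.6}) and (\ref{2.9}),
\[
\|u(\cdot,T)-u_{d}\|_{L^{2}(\Omega)}=\|z_{F}(\cdot,T)\|_{L^{2}(\Omega)}\leq\frac{MR}{\sqrt{k}}\leq\varepsilon,
\qquad
\|h\|\leq\exp\left(2MK^{2}/\varepsilon^{4}\right).
\]
The Theorem follows with $C=2MK^{2}$. \hfill$\square$

\bigskip

\noindent Remark .- Hypothesis (\ref{1.2}) was used only to obtain (\ref{2.8}) for a single $\delta>0$, which depends only on $T$ and $\omega$. The Theorem therefore remains true for continuous $f$ with
\[
\limsup_{|s|\rightarrow\infty}\frac{|f(s)|}{|s|\sqrt{\ln(1+|s|)}}<\delta.
\]
We do not claim that the exponent $4$ is optimal. The cost $e^{C/\varepsilon}$ is known for linear equations \cite{P1}, and the closing remark of \cite{P2} indicates the cost $e^{C/\varepsilon^{2}}$ when $f(0)=0$ and $f$ satisfies a stronger growth restriction.

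\end{document}
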